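# The Bit Cost of Adaptive Hessian Sketches: Memory and Precision Lower Bounds for Quadratic Minimization with Exact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods store a $d\times m$ block of Hessian information. The conjugate gradient method (CG) seems to need only a few vectors, and in exact arithmetic it minimizes a quadratic with $m$ distinct Hessian eigenvalues in $m$ steps. We prove that no method keeps both advantages when storage is counted in bits. Let the bound $\kappa$ on the condition number satisfy $m^{C_0}\le\kappa\le e^m$, where $C_0$ is a large absolute constant. Suppose that a randomized method halves the optimality gap of every such quadratic using $T$ exact gradients or Hessian-vector products, in dimension $d\ge4m(T+m)$. Then either $T=\Omega(m^2)$, or specifying its queries takes $\Omega(dm^2\log\kappa)$ bits.

For this class and in such dimensions, the least memory that permits $O(m)$ queries is therefore $\Theta(dm\log\kappa)$ bits, which can be of order $d^{3/2}\log d$. With $O(d\log\kappa)$ bits, $\Omega(m^2)$ queries are necessary. If memory is unlimited and the query entries have $B$ bits, the optimal number of queries is $\Theta(m^2\log\kappa/B)$, for $\log\kappa\le B\le m\log\kappa$ and $8m^3\le d\le\kappa^m$. The oracle is noiseless, and no span condition is imposed on the method. The hard Hessians have eigenvalues of high multiplicity.

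## 1 Introduction

Large-scale second-order methods differ mainly in how much curvature information they store. We study how much is necessary for the problem that defines a Newton step,

$$\min_{w\in\mathbb R^d} f(w)=\tfrac12w^\top Hw-b^\top w,\qquad I\preceq H\preceq\kappa I,\quad\|b\|=1. \tag{1}$$

We write $f_*$ for the optimal value, and $\mathcal H(d,m,\kappa)$ for the set of Hessians in (1) with at most $m$ distinct eigenvalues. Logarithms are natural unless a base is shown.

The NysReg-Gradient paper (Anonymous) builds a regularized Nyström approximation from $m$ Hessian columns, at a storage cost of $O(dm)$ numbers. It compares this method with gradient descent, L-BFGS and the randomized subspace Newton method. The comparison raises the question of whether storage of this size is ever needed. On quadratics, L-BFGS with exact line search reproduces CG (Nocedal, 1980), and CG keeps only $O(d)$ real numbers. Yet $m$ steps of CG solve (1) for every $H\in\mathcal H(d,m,\kappa)$ (Hestenes & Stiefel, 1952). We show that matching this performance can require as many bits as a $d\times m$ Nyström factor holds.

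### 1.1 Background and contributions

Rounding is known to delay CG. Greenbaum (1989) related finite-precision CG to exact CG on a matrix with tiny clusters of eigenvalues. Musco, Musco & Sidford (2018) used a multiscale spectrum to show that the resulting polynomial bound can be far worse than the exact-arithmetic bound. Their example suggested our choice of spectrum. These results concern particular recurrences, and they leave room for a different algorithm to recover the exact rate cheaply.

Lower bounds for arbitrary randomized matrix-vector algorithms were proved by Braverman et al. (2020), Chewi et al. (2024), Dereziński et al. (2026), Shamir (2026) and Chen et al. (2026). They count queries and do not limit memory. We use the idea of Chewi et al. that, against a randomly rotated matrix, each new query direction acts as a fresh Gaussian vector.

Woodworth & Srebro (2019) asked how a memory limit affects the oracle complexity of convex optimization. Marsden et al. (2022), Blanchard et al. (2023), Chen & Peng (2023) and Menart et al. (2026) obtained trade-offs for general convex functions. Yu & Blanchard (2026) treated feasibility problems. Sharan et al. (2019) studied regression from a stream of random samples. To our knowledge, none of this work gives a superlinear memory bound for quadratics with an exact oracle. Two features make that case different. A linear oracle lets a method split any query into pieces, and an exact oracle lets it repeat a query to read further digits.

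**Contributions.** The lower bounds below hold for randomized methods that halve the gap on all of $\mathcal H(d,m,\kappa)$, with $m^{C_0}\le\kappa\le e^m$.

- If a method makes $T$ queries that can be specified with $K$ bits in total, and $d\ge4m(T+m)$, then $T+K/(d\log\kappa)=\Omega(m^2)$ (Theorem 3).
- For $T=O(m)$ and $d$ at least a sufficiently large multiple of $m^2$, the optimal memory is $\Theta(dm\log\kappa)$ bits. For $d\ge8m^3$, memory $O(d\log\kappa)$ forces $\Omega(m^2)$ queries (Corollary 1).
- For $8m^3\le d\le\kappa^m$ and $\log\kappa\le B\le m\log\kappa$, we determine the optimal number of $B$-bit queries up to a constant factor (Corollary 2).
- The proof rests on an inequality that limits how closely the roots of a matrix pencil can approach the real axis, in terms of the number of bits in the sketch.

## 2 Hessian sketches and their properties

**Definition 1 (Adaptive sketch).** An adaptive sketch of a symmetric matrix $A$ is a matrix $V=[v_1,\dots,v_q]$ with orthonormal columns, where each $v_i$ is a fixed Borel function of $Av_1,\dots,Av_{i-1}$. For a Hessian $H$, the *core* of the sketch is $M=V^\top HV$.

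The Nyström approximation from this sketch is $(HV)M^{-1}(HV)^\top$. The subspace Newton step of Gower et al. (2019), taken from the origin, is $VM^{-1}V^\top b$.

Let $r=\lfloor d/m\rfloor$. Split the $d$ coordinates into blocks $a=0,\dots,m-1$ of sizes $r_a\in\{r,r+1\}$. For a matrix $X$ with $d$ rows, $X_a$ denotes its $a$-th block of rows. Let $D$ be diagonal with value $x_a$ on block $a$, let $O$ be a Haar orthogonal matrix, and put $A=ODO^\top$. For a sketch $V$, define

$$Y_a=(O^\top V)_a^\top(O^\top V)_a,\qquad\text{so that}\qquad\sum_aY_a=I.$$

**Lemma 1 (Davidson & Szarek, 2001, Theorem II.13).** *Let $k\ge q$ and $y>0$. With probability at least $1-2e^{-y^2/2}$, all singular values of a $k\times q$ standard Gaussian matrix lie in $[\sqrt k-\sqrt q-y,\ \sqrt k+\sqrt q+y]$.*

Suppose that $r\ge4q$ and that $G\in\mathbb R^{d\times q}$ has independent $N(0,1/r)$ entries. Taking $y=\sqrt r/4$ shows that, with probability at least $1-2me^{-r/32}$,

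$$\tfrac1{16}I\preceq G_a^\top G_a\preceq4I\qquad\text{for all }a. \tag{2}$$

The next lemma is a form of the reduction of Chewi et al. (2024) that records the order of the queries.

**Lemma 2.** *Let $V$ be an adaptive sketch of $A$ with $q\le d/2$ columns. On an extended probability space there are a matrix $G$ with independent $N(0,1/r)$ entries and $q\times q$ matrices $U,E$, with $E$ strictly upper triangular, such that almost surely*

$$(O^\top V)_a=G_aP(x_a)\quad\text{for all }a,\qquad P(x):=U(I-xE)^{-1}. \tag{3}$$

*The matrices $U$ and $E$ may depend on $G$.*

*Proof.* We construct vectors $g_1,\dots,g_q$ in order. Put $\mathcal K_i=\operatorname{span}\{g_j,Av_j:j\le i\}$. After step $i$ we will have revealed these spanning vectors and their images under $O^\top$. We maintain the property that, given everything revealed, $O$ is uniform among the orthogonal matrices consistent with those images. By invariance of Haar measure, this property survives when we reveal $Oz$ or $O^\top z$ for an already determined vector $z$.

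At step $i$, the vector $v_i$ is determined. By a fixed Borel rule, choose a unit vector $u_i\perp\mathcal K_{i-1}$ with $v_i\in\mathcal K_{i-1}+\mathbb Ru_i$. Using fresh randomness, draw a standard Gaussian vector $\xi_i$ in $\mathcal K_{i-1}$ and a chi variable $\chi_i$ with $d-\dim\mathcal K_{i-1}$ degrees of freedom. Set $g_i=\chi_iu_i+\xi_i$.

Given the past, $O^\top u_i$ is uniform on the unit sphere of $(O^\top\mathcal K_{i-1})^\perp$. Hence $O^\top g_i$ is standard Gaussian and independent of the past. Reveal $g_i$ and $O^\top g_i$. This determines $z=DO^\top v_i$, and we then reveal $Oz=Av_i$.

Each $v_i$ is a linear combination of $g_1,\dots,g_i$ and $Av_1,\dots,Av_{i-1}$. With $G=r^{-1/2}O^\top[g_1,\dots,g_q]$, this reads

$$O^\top V=GU+D\,O^\top VE$$

for some $U$ and a strictly upper triangular $E$. Block $a$ of this identity is (3). □

Since $\det(I-xE)=1$, equation (3) gives

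$$\det Y_a=\det(G_a^\top G_a)\,(\det U)^2\qquad\text{for every }a. \tag{4}$$

For an exact single-vector Krylov space, each $Y_a$ has rank at most one. A sketch chosen from a finite list cannot come arbitrarily close to this behavior.

**Lemma 3.** *Let $r\ge4q$, and let $\mathcal V$ be a fixed set of at most $2^K$ matrices in $\mathbb R^{d\times q}$ with orthonormal columns. With probability at least $31/32$, every $V\in\mathcal V$ has an index $a$ such that*

$$-\log\det Y_a\le q\log(8m)+\frac{12(K+5)}d. \tag{5}$$

*Proof.* Fix $V$, and let $Z$ be a $d\times q$ standard Gaussian matrix. The matrix $Z(Z^\top Z)^{-1/2}$ has the law of $O^\top V$ and is independent of $Z^\top Z$. In this representation, $\det(Z_a^\top Z_a)=\det Y_a\cdot\det(Z^\top Z)$. With $p=\lfloor r/4\rfloor$, independence gives

$$\mathbb E\prod_a\det(Z_a^\top Z_a)^{-p}=\mathbb E\prod_a(\det Y_a)^{-p}\cdot\mathbb E\det(Z^\top Z)^{-pm}.$$

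Each $\det(Z_a^\top Z_a)$ is distributed as a product of $q$ independent $\chi^2_k$ variables with $k>r-q$. For such $k$,

$$\mathbb E(\chi_k^2)^{-p}=\prod_{l=1}^p(k-2l)^{-1}\le(4/r)^p.$$

The blocks are independent, so the left side above is at most $(4/r)^{pqm}$. Jensen's inequality and $\mathbb E\det(Z^\top Z)\le d^q$ give $\mathbb E\det(Z^\top Z)^{-pm}\ge d^{-pqm}$. Therefore

$$\mathbb E\prod_a(\det Y_a)^{-p}\le(4d/r)^{pqm}\le(8m)^{pqm}.$$

By Markov's inequality and a union bound, with probability at least $31/32$ the product is at most $2^{K+5}(8m)^{pqm}$ for all $V\in\mathcal V$. Choose $a$ with the largest $\det Y_a$, take logarithms, and use $pm\ge d/16$. □

## 3 Algorithmic framework

The vector $b$ and the parameters $d,m,\kappa$ are available at no cost. A query at $y$ returns the exact vector $Hy$. This determines $f(y)$ and $\nabla f(y)$. Function values, gradients, Hessian-vector products and Hessian columns therefore cost one query each.

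**Definition 2.** A *$T$-query method* has a random seed $\omega$ independent of $H$. Its queries $y_1,\dots,y_T$ and its output $\widehat w$ are Borel functions of $b$, $\omega$ and the earlier answers. It *solves* $\mathcal H(d,m,\kappa)$ if, for every $H$ in this class and every unit vector $b$,

$$f(\widehat w)-f_*\le\tfrac12\big(f(0)-f_*\big)\qquad\text{with probability at least }\tfrac12. \tag{6}$$

We consider three resource bounds.

1. The method has *description length $K$* if, for each $b$ and $\omega$, the tuple $(y_1,\dots,y_T)$ takes at most $2^K$ values as $H$ varies.
2. It has *memory $S$* if it keeps a state $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed, such that
$$y_t=\phi_t(\sigma_{t-1},b,\omega),\qquad\sigma_t=\psi_t(\sigma_{t-1},Hy_t,b,\omega),\qquad\widehat w=\phi_{T+1}(\sigma_T,b,\omega)$$
for some Borel maps $\phi_t,\psi_t$.
3. It has *word length $B$* if all entries of its queries lie in a fixed set of at most $2^B$ real numbers. Its memory and internal arithmetic are unrestricted.

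The memory model is that of Woodworth & Srebro (2019), with a free random seed and a free step counter. Each query must be determined by the stored state, while an update may use unlimited computation on the exact answer. Memory $S$ gives description length $TS$, and word length $B$ gives description length $TdB$.

**Remark 1.** Sketch columns drawn from the seed alone, such as Gaussian or uniformly sampled coordinate vectors, add nothing to the description length. Thus the framework covers floating-point Nyström, subspace Newton, quasi-Newton and Krylov methods, with or without reorthogonalization, whenever they access $H$ through these queries.

## 4 A fixed-point Krylov method

We first give an upper bound. The growth of word length with Krylov degree is familiar (see, for example, Peng & Vempala, 2021). We include a short proof because it shows that the lower bound is sharp.

Let $\bar H=H/\kappa$, $R=(2\kappa)^m$ and $\eta=R^{-6}$. Write $[y]$ for the vector obtained by rounding each entry of $y$ toward zero to a multiple of $\eta/\sqrt d$.

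**Algorithm 1: Two-pass fixed-point Krylov method**

1. Generate $y_0=[b]$ and $y_j=[\bar Hy_{j-1}]$ for $1\le j\le2m-1$. Keep only the current vector and the numbers $\mu_j$ obtained by rounding $b^\top y_j$ to a multiple of $\eta$.
2. Among the vectors $c\in(\eta\mathbb Z)^m$ with $\|c\|_1\le R$, choose a minimizer of
$$\widetilde f(c)=\frac\kappa2\sum_{i,j=0}^{m-1}c_ic_j\mu_{i+j+1}-\sum_{j=0}^{m-1}c_j\mu_j.$$
3. Generate $y_0,\dots,y_{m-1}$ again, accumulate $\widehat w=\sum_jc_jy_j$, and return it.

**Theorem 1.** *Let $3\le m\le d$ and $\kappa\ge2$. For any problem (1), let $w_m$ be the $m$-th exact CG iterate started at zero. Algorithm 1 makes fewer than $3m$ queries, has memory $O(dm\log\kappa)$, and satisfies*

$$f(\widehat w)\le f(w_m)+\kappa^{-m}\big(f(0)-f_*\big).$$

*In particular, it solves $\mathcal H(d,m,\kappa)$. If $d\le\kappa^m$ and $B\ge2$, it can instead be run with word length $B$ and $O(m+m^2\log\kappa/B)$ queries.*

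*Proof.* The CG residual is $\prod_i(I-H/\theta_i)b$, where the product runs over at most $m$ Ritz values $\theta_i\in[1,\kappa]$. Expanding it gives $w_m=\sum_{j<m}c^*_j\bar H^jb$ with $\|c^*\|_1\le(1+\kappa)^m\le R$.

By induction, $\|y_j\|\le1$ and $\|y_j-\bar H^jb\|\le(j+1)\eta$. Hence, for $\|c\|_1\le R$,

$$\Big|\widetilde f(c)-f\Big(\sum_jc_j\bar H^jb\Big)\Big|\le(2m+1)\kappa R^2\eta.$$

The function $f$ is $2\kappa R$-Lipschitz on the ball of radius $R$. Rounding $c^*$ toward zero to $(\eta\mathbb Z)^m$ therefore changes its value by at most $2m\kappa R\eta$. Replacing $\bar H^jb$ by $y_j$ in the output changes it by at most $2m\kappa R^2\eta$. Altogether,

$$f(\widehat w)-f(w_m)\le10m\kappa R^{-4}.$$

Since $f(0)-f_*\ge1/(2\kappa)$ and $20m\kappa^2\le R^3$, the accuracy claim follows.

For $\rho\ge\delta$, the ball of radius $\rho$ contains $O(\rho/\delta)^d$ points of $(\delta/\sqrt d)\mathbb Z^d$. Each stored vector thus takes $O(d\log R)$ bits, and the scalars take $O(m\log R)$ bits in total.

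Finally, $(\sqrt d/\eta)y_j$ is an integer vector whose entries have $O(m\log\kappa+\log d)$ bits. Expand it in base $2^{B-1}$, query each signed digit vector, and combine the answers by linearity. This gives the last claim. □

## 5 Lower bound analysis

**Assumption 1.** We have $m\ge2$ and $m^{C_0}\le\kappa\le e^m$, where $C_0=2\cdot10^5$.

The constants are not optimized. The assumption forces $m>10^6$, which we use in numerical estimates. Put

$$n=m-1,\qquad\Lambda=\tfrac12\log\kappa,\qquad\Delta=\Lambda/n\le1,$$

$$x_0=0,\qquad x_a=e^{t_a},\qquad t_a=(a-n)\Delta\quad(1\le a\le n).$$

With $A$ as in Section 2, the hard Hessian is

$$H=I+(\kappa-1)A\in\mathcal H(d,m,\kappa). \tag{7}$$

Its smallest eigenvalue is $1$, and its other eigenvalues are at least $\sqrt\kappa$. Products with $H$ and with $A$ determine each other.

The proof attaches a positive polynomial $F$ to a sketch. If the sketch is useful, $F$ is large at $0$ and small at $x_1,\dots,x_n$. This forces many roots of $F$ extremely close to the real axis. Such roots require a tiny $\det U$, and by Lemma 3 this requires many bits.

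### 5.1 Roots of a regularized pencil

For a real polynomial $F$ without real roots, let $z_1,\dots,z_\ell$ be its roots in the upper half-plane, with multiplicity. Define

$$\mathcal E(F)=\sum_{j=1}^\ell\varphi(\operatorname{Im}z_j),\qquad\varphi(y)=\log(1+y^{-2}).$$

**Lemma 4.** *Let $Q(x)=Q_0+xQ_1$ with real $q\times q$ matrices $Q_0,Q_1$, and let $F(x)=\det(I+Q(x)^\top Q(x))$. Then*

$$\mathcal E(F)\le\log\det(I+Q_1^\top Q_1).$$

*Proof.* We have $\ell\le q$, and we may assume $\ell\ge1$. For $k=0,1$, put

$$L_k=\begin{pmatrix}0&Q_k\\Q_k^\top&0\end{pmatrix},\qquad W=-(L_0-iI)^{-1}L_1.$$

Then

$$(-1)^qF(x)=\det(L_0+xL_1-iI)=\det(L_0-iI)\det(I-xW).$$

Let $X\in\mathbb C^{2q\times\ell}$ be an orthonormal basis of the invariant subspace of $W$ belonging to the eigenvalues $1/z_j$. Thus $WXZ=X$ for a matrix $Z$ with eigenvalues $z_1,\dots,z_\ell$. Multiplying by $X^*(L_0-iI)$ gives

$$JZ=iI-X^*L_0X,\qquad J:=X^*L_1X.$$

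Subtracting the adjoint yields $JZ-Z^*J=2iI$. It follows that

$$\frac d{dt}\big(e^{-itZ^*}Je^{itZ}\big)=-2e^{-itZ^*}e^{itZ}.$$

The spectrum of $Z$ lies in the upper half-plane, so $e^{itZ}\to0$ as $t\to\infty$. Integrating over $[0,\infty)$ shows that $J\succ0$.

The matrix $\widetilde Z=J^{1/2}ZJ^{-1/2}$ satisfies $(\widetilde Z-\widetilde Z^*)/(2i)=J^{-1}$. In a Schur basis of $\widetilde Z$, the diagonal entries of $J^{-1}$ are therefore the numbers $\operatorname{Im}z_j$. The function $\varphi$ is convex on $(0,\infty)$, so Jensen's inequality gives

$$\mathcal E(F)\le\operatorname{tr}\varphi(J^{-1})=\log\det(I+J^2).$$

By Cauchy interlacing, the $k$-th largest eigenvalue of $J$ is at most that of $L_1$. The latter is the $k$-th singular value of $Q_1$. Since $J\succ0$, the claim follows. □

### 5.2 Polynomials that are small on a geometric grid

The next estimate is in the spirit of the classical minimum-modulus theorems for entire functions of small order.

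**Lemma 5.** *Suppose that Assumption 1 holds. Let $F$ be a polynomial of degree $2\ell\le2n^2$ that is positive on $\mathbb R$ and satisfies*

$$F(0)\ge e^2\max_{1\le a\le n}F(x_a).$$

*Then $\ell\ge7n/8$ and $\mathcal E(F)\ge n^2\Lambda/1600$.*

*Proof.* Put $s_j=\log|z_j|$ and define

$$\Phi(t)=1+\sum_j\log(1+e^{t-s_j}),\qquad p_{aj}=\log\frac{|z_j|+x_a}{|z_j-x_a|}\ge0.$$

For real $x$ we have $F(x)/F(0)=\prod_j|1-x/z_j|^2$. The hypothesis therefore gives

$$\Phi(t_a)\le\sum_jp_{aj}\qquad(1\le a\le n). \tag{8}$$

Also $p_{aj}\le k(t_a-s_j)$, where $k(y)=\log\coth(|y|/2)$.

Say that root $j$ is *attached* to $a$ if $|t_a-s_j|<\Delta/2$. A root is attached to at most one index. Let $\rho_a$ be the sum of $k(t_a-s_j)$ over the roots not attached to $a$.

*Step 1: unattached roots contribute little at most indices.* Put $h(y)=e^y/(1+e^y)^2$. Then

$$\Phi''(t)=\sum_jh(t-s_j),\qquad0\le\Phi'\le\min\{\Phi,\ell\},\qquad|h'|\le h.$$

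Hence $\gamma_j(t)=h(t-s_j)/\Phi(t)$ satisfies $|(\log\gamma_j)'|\le2$. Let $\mathcal I=[-\Lambda-1,2]$. We bound the contribution of a fixed root $j$ to $\sum_a\rho_a/\Phi(t_a)$.

- **Case a:** $|t_a-s_j|\ge1$. Here $k(t_a-s_j)\le6h(t_a-s_j)$, and $\gamma_j(t_a)\le e^2\Delta^{-1}\int_{t_a-\Delta}^{t_a}\gamma_j$. These indices contribute at most $6e^2\Delta^{-1}\int_{\mathcal I}\gamma_j$.

- **Case b:** $\Delta/2\le|t_a-s_j|<1$. The function $k$ decreases on $(0,\infty)$ and has integral $\pi^2/4$ there. Its values at these indices sum to at most
$$2\sum_{l\ge0}k\big((l+\tfrac12)\Delta\big)\le\pi^2/\Delta.$$
If such an index exists, then $[s_j,s_j+1]\subset\mathcal I$, and
$$\frac1{\Phi(t_a)}\le\frac e{\Phi(s_j)}=4e\,\gamma_j(s_j)\le4e^3\int_{\mathcal I}\gamma_j.$$
These indices contribute at most $4\pi^2e^3\Delta^{-1}\int_{\mathcal I}\gamma_j$.

Summing over $j$ gives

$$\sum_a\frac{\rho_a}{\Phi(t_a)}\le\frac{900}\Delta\int_{\mathcal I}\frac{\Phi''}\Phi.$$

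We have $\Phi''/\Phi=(\Phi'/\Phi)'+(\Phi'/\Phi)^2$ and $0\le\Phi'/\Phi\le1$. Thus

$$\int_{\mathcal I}\frac{\Phi''}\Phi\le1+\log\frac{\Phi(2)}{\Phi(-\Lambda-1)}\le1+\log\big(1+\ell(\Lambda+3)\big)\le4\log n.$$

Call $a$ *good* if $\rho_a\le\Phi(t_a)/2$. The number of other indices is at most $7200\,n\log n/\Lambda\le n/8$.

*Step 2: attached roots must be numerous and nearly real.* For a good index $a$, inequality (8) gives

$$\sum_{j\text{ attached to }a}p_{aj}\ge\tfrac12\Phi(t_a)>0. \tag{9}$$

Every good index therefore has its own attached root, so $\ell\ge7n/8$.

At least $n/4$ indices $a\le n/2$ are good. They supply at least $n/4$ roots with $s_j\le-\Lambda/2+1/2$. For $a>3n/4$ we have $t_a>-\Lambda/4$, and these roots alone give $\Phi(t_a)\ge n\Lambda/20$. At least $n/8$ indices $a>3n/4$ are good. Summing (9) over them yields

$$\sum_a\ \sum_{j\text{ attached to }a}p_{aj}\ge\frac{n^2\Lambda}{320}.$$

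An attached root has $|z_j|\le e^{1/2}$. Hence $|z_j|+x_a<3$ and $\varphi(\operatorname{Im}z_j)\ge\log(1+1/e)$, so

$$p_{aj}\le\log\frac3{\operatorname{Im}z_j}\le\log3+\tfrac12\varphi(\operatorname{Im}z_j)\le5\varphi(\operatorname{Im}z_j).$$

Each root is counted at most once, which proves the bound on $\mathcal E(F)$. □

### 5.3 The smallest eigenvalue of the core

**Theorem 2.** *Suppose that Assumption 1 holds, $1\le q\le n^2$, and $d\ge m\max\{4q,m\}$. Let $V$ be an adaptive sketch of (7) with $q$ columns and core $M$. Suppose that*

$$\lambda_{\min}(M)<\frac{\sqrt\kappa}{1300q} \tag{10}$$

*with probability greater than $1/16$. Then $q\ge7n/8$. If, in addition, $V$ takes at most $2^K$ values, then*

$$3q+\frac{24(K+5)}{d\log\kappa}\ge\frac{n^2}{3200}. \tag{11}$$

*Proof.* Apply Lemma 2. Since $r\ge m$, condition (2) fails with probability at most $1/32$. Fix an outcome on which (2), (3) and (10) hold. For the second claim, Lemma 3 allows us to require (5) as well.

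Put $\widehat M=16q\kappa^{-1/2}M$ and

$$F(x)=\frac{\det\big(\widehat M+P(x)^\top P(x)\big)}{\det\widehat M}=\frac{\det\big((I-xE)^\top\widehat M(I-xE)+U^\top U\big)}{\det\widehat M}.$$

The second expression uses $\det(I-xE)=1$. It shows that $F$ is a polynomial of degree at most $2q$. The first expression shows that $F\ge1$ on $\mathbb R$.

From the spectrum of (7),

$$M\succeq\sqrt\kappa\sum_{a\ge1}Y_a=\sqrt\kappa\,(I-Y_0).$$

Together with (2) and (3), this gives

$$P(x_a)^\top P(x_a)\preceq16Y_a\preceq\widehat M/q\qquad(1\le a\le n). \tag{12}$$

Therefore $F(x_a)\le(1+1/q)^q\le e$.

We claim that $F(0)\ge e^3$. Otherwise $P(0)^\top P(0)\preceq e^3\widehat M$, so $Y_0\preceq4e^3\widehat M$ by (2). This would give

$$I=Y_0+(I-Y_0)\preceq(64e^3q+1)\kappa^{-1/2}M\preceq1300q\,\kappa^{-1/2}M,$$

contrary to (10). Lemma 5 now yields

$$q\ge7n/8,\qquad\mathcal E(F)\ge\frac{n^2\log\kappa}{3200}. \tag{13}$$

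It remains to bound $\mathcal E(F)$ from above when (5) holds. In that case $U$ is invertible, by (4). Define the affine matrix function

$$Q(x)=\widehat M^{1/2}(I-xE)U^{-1}=Q_0+xQ_1.$$

The polynomial $F$ is a constant multiple of $\det(I+Q(x)^\top Q(x))$. The number $\Gamma=(\det Q(x))^2=\det\widehat M/(\det U)^2$ does not depend on $x$. Using $\|\widehat M\|\le16q\sqrt\kappa$ together with (2), (4) and (5), we get

$$\log\Gamma\le q\log\big(512\,qm\sqrt\kappa\big)+\frac{12(K+5)}d\le q\log\kappa+\frac{12(K+5)}d.$$

Write $X_a=Q(x_a)^\top Q(x_a)$. By (12), $X_a\succeq I$ for $a\ge1$. Since $x_n-x_1\ge1/2$,

$$Q_1=\frac{Q(x_n)-Q(x_1)}{x_n-x_1}\qquad\text{implies}\qquad Q_1^\top Q_1\preceq8(X_1+X_n).$$

For positive semidefinite matrices, $\det(I+X+X')\le\det(I+X)\det(I+X')$. Consequently,

$$\det(I+Q_1^\top Q_1)\le\det(9X_1)\det(9X_n)=81^q\,\Gamma^2.$$

Lemma 4 gives

$$\mathcal E(F)\le3q\log\kappa+\frac{24(K+5)}d.$$

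Comparison with (13) proves (11). □

### 5.4 Complexity of arbitrary methods

**Theorem 3.** *Suppose that Assumption 1 holds and $d\ge4m(T+m)$. Every randomized $T$-query method that solves $\mathcal H(d,m,\kappa)$ has $T\ge m/2$. If it has description length $K$, then*

$$T+\frac K{d\log\kappa}\ \ge\ c\,m^2,\qquad c=10^{-5}. \tag{14}$$

*Proof.* Put $q=T+2$. Both claims are immediate if $q>n^2$, so assume $q\le n^2$. Take $b=e_1$ and draw $H$ from (7). By averaging, we can fix a seed for which the inequality in (6) holds with probability at least $1/2$ over $H$.

The vector $O^\top b$ is distributed as a normalized Gaussian vector. By (2) with one column, $\|(O^\top b)_0\|^2\ge1/(64m)$ with probability at least $31/32$. Hence, with probability at least $15/32$,

$$f(\widehat w)\le\tfrac12f_*=-\tfrac14b^\top H^{-1}b\le-\frac1{256m}. \tag{15}$$

On this event $\|\widehat w\|\le2$, because $H\succeq I$.

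Fix a $\kappa^{-2}$-net of the ball of radius $2$, contained in that ball, with at most $(5\kappa^2)^d$ points. Let $\widetilde w$ be the net point nearest to $\widehat w$, with ties broken by a fixed order. The function $f$ is $(2\kappa+1)$-Lipschitz on the ball. Thus (15) implies $f(\widetilde w)\le-1/(512m)$.

Apply Gram–Schmidt to $b,y_1,\dots,y_T,\widetilde w$. Whenever a vector lies in the span already built, use instead the first coordinate vector outside that span. The result $V$ is an adaptive sketch with $q$ columns, since the products with its earlier columns determine all earlier answers. It takes at most $2^{K'}$ values, where

$$K'=K+d\log_2(5\kappa^2).$$

On the range of $V$, the objective is at least $-1/(2\lambda_{\min}(M))$. This range contains $\widetilde w$, so (15) implies

$$\lambda_{\min}(M)\le256m<\frac{\sqrt\kappa}{1300q}.$$

Theorem 2 applies. Its first claim gives $T+2\ge7(m-1)/8$, so $T\ge m/2$. Its second claim, with $K'$ in place of $K$, gives

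$$3T+\frac{24K}{d\log\kappa}+78\ge\frac{(m-1)^2}{3200}.$$

Since $m>10^6$, inequality (14) follows. □

## 6 Application: Memory and word length

**Corollary 1 (Memory).** *Suppose that Assumption 1 holds, and let a randomized $T$-query method with memory $S$ solve $\mathcal H(d,m,\kappa)$.*

*(i) If $d\ge8m^3$, then*

$$T\ge\frac c2\,m^2\min\Big\{1,\frac{d\log\kappa}S\Big\}.$$

*(ii) If $T\le\alpha m$ with $1\le\alpha\le cm/2$, and $d\ge8\alpha m^2$, then*

$$S\ge\frac c{2\alpha}\,dm\log\kappa.$$

*For fixed $\alpha\ge3$, the bound in (ii) is attained up to a constant factor.*

*Proof.* In (i) we may assume $T\le m^2$. In both cases we then have $d\ge4m(T+m)$. Theorem 3 with $K=TS$ gives

$$T\Big(1+\frac S{d\log\kappa}\Big)\ge cm^2,$$

which implies both bounds. Theorem 1 gives the matching method. □

Fix $\alpha\ge3$, and take $\kappa=m^{C_0}$ and $d=\lceil8\alpha m^2\rceil$. We obtain a class of quadratics with condition number polynomial in $d$ and optimal query complexity $\Theta(\sqrt d)$. On this class, the least memory that permits $\alpha m$ queries is $\Theta(d^{3/2}\log d)$ bits. An accurate solution itself needs only $O(d\log d)$ bits.

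**Corollary 2 (Word length).** *Suppose that Assumption 1 holds, $8m^3\le d\le\kappa^m$, and $B$ is an integer with $\log\kappa\le B\le m\log\kappa$. The least number of queries with which a method of word length $B$ can solve $\mathcal H(d,m,\kappa)$ is*

$$\Theta\Big(\frac{m^2\log\kappa}B\Big).$$

*The lower bound allows randomization, and the upper bound is deterministic.*

*Proof.* If $T>m^2$, the lower bound holds. Otherwise Theorem 3 with $K=TdB$ gives $2TB/\log\kappa\ge cm^2$. The upper bound is the last claim of Theorem 1. □

**Remark 2.** Corollary 2 does not limit how many vectors are stored. Under its hypotheses and with $B=\Theta(\log\kappa)$, the cost remains $\Omega(m^2)$ products even with a full quasi-Newton history, full reorthogonalization, or adaptively chosen Nyström sketches.

## 7 Summary

For quadratics with $m$ distinct Hessian eigenvalues, in the stated ranges of dimension and condition number, we determined the memory needed to match the query count of exact CG. It is $\Theta(dm\log\kappa)$ bits, the size of a $d\times m$ factor with entries of $\Theta(\log\kappa)$ bits. We also determined the trade-off between queries and word length up to a constant factor. The lower bounds hold for arbitrary randomized methods with an exact oracle.

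The results have three limitations. First, the hard Hessians have eigenvalue multiplicities of about $d/m$, so the memory needed for a rank-$m$ perturbation of the identity is not settled here. Second, the memory trade-off is shown to be tight only for $T=\Theta(m)$; with nearly linear memory, more than $m^2$ queries may be necessary. Third, the exponent $C_0$ is large, so the theorems are asymptotic and do not predict behavior at practical problem sizes.

## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *COLT*, 2023.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

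C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

R. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.

A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications*, 113:7–63, 1989.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

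A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.

J. Nocedal. Updating quasi-Newton matrices with limited storage. *Mathematics of Computation*, 35:773–782, 1980.

R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

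J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
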